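\documentclass[a4paper,leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\I{\mathbf{1}}
\def\oD{\overline{D}}
\begin{document}
\parskip5pt
\title{Exact bandwidth conditions and optimal uniform rates for gamma kernel regression in ergodic processes, up to the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study the gamma kernel regression estimator for stationary ergodic data whose response has a finite moment of order $p>1$. For a prescribed almost sure rate, we find the necessary and sufficient bandwidth condition under which the stochastic error tends to zero at that rate, uniformly on an interval that may contain the origin. At the origin and for $p<2$, dependence costs exactly a factor $(\log\log\log n)^{1-1/p}$. For a regression function of smoothness $\beta$ we deduce the uniform rate exponents $\beta(p-1)/(p\beta+p)$ if $p\le2$ and $\beta p/(2\beta p+p+2)$ if $p\ge2$, and we show that no estimator improves them. These results extend the uniform consistency theorem of Rosa and Nogueira (\cite{RN}), whose hypotheses we also weaken.

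\section{Introduction}

The gamma kernel was proposed by Chen (\cite{Chen00}) for curves supported on the half-line. It puts no mass on negative values, and its shape changes with the point of estimation. With bandwidth $h$, its spread is of order $\sqrt h$ at an interior point and of order $h$ at the origin.

Consistency of the density estimator was studied by Bouezmarni and Scaillet (\cite{BS}) and, under mixing, by Bouezmarni and Rombouts (\cite{BR}). Its minimax properties in integral norms were recently examined by Ouimet (\cite{Oui}). For regression with independent data, Shi and Song (\cite{SS}) proved uniform convergence on compact subsets of $(0,\infty)$, and Funke and Hirukawa (\cite{FH}) gave uniform rates on expanding sets; see also Bouzebda et al.\ (\cite{BNE}) for other asymmetric kernels. For classical kernels, necessary and sufficient conditions go back to Collomb (\cite{Col}). Uniform rates are due, among others, to Mack and Silverman (\cite{MS}), Einmahl and Mason (\cite{EM}) and, for martingale errors, Wang and Chan (\cite{WC}). These last three works assume bounded \emph{conditional} moments.

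In the ergodic framework (cf.\ Chaubey et al.\ (\cite{CLS}), La\"{\i}b and Louani (\cite{LL})), the closest result is Theorem 3.2 of Rosa and Nogueira (\cite{RN}). It requires only an unconditional moment of order $p>1$. It gives strong uniform consistency on $[a,b]$, $a>0$, when $n\sqrt{h_n}\uparrow\infty$ and $n^\theta h_n/\log n\to\infty$ for some $\theta<1-1/p$. It provides no rate and excludes the boundary.

In the present paper we allow $a=0$ and replace this condition by a necessary and sufficient one, both for consistency and for prescribed rates. We then determine the best rate exponent available to any estimator. At the origin the gamma kernels imitate a family of about $\log\log n$ threshold functions, on which a dependent process can perform a binary search. This produces a triple logarithm that is absent for independent data. The search device is borrowed from online learning (Littlestone (\cite{Lit}), Rakhlin et al.\ (\cite{RST})); to our knowledge, its effect on kernel smoothing is new.

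Section 2 contains the notations and hypotheses. Section 3 states and discusses the results, and Section 4 gives the proofs, followed by the auxiliary lemmas.

\section{Assumptions and notations}

Let $\{(X_t,Y_t),t\in\mathbb Z\}$ be strictly stationary and ergodic, with values in $[0,\infty)^2$. Fix $p>1$ and a real measurable function $\Phi$ with $E|\Phi(Y_1)|^p<\infty$. Put
$$R(x)=E(\Phi(Y_1)\mid X_1=x),\qquad \varepsilon_t=\Phi(Y_t)-R(X_t),\qquad \mathcal F_t=\sigma\{(X_s,Y_s),s\le t\}.$$
We write $E_{t-1}$ for expectation under a regular conditional law given $\mathcal F_{t-1}$. Let $\Delta=[a,b]$ with $0\le a<b$. The gamma kernel
$$K_{x,h}(y)=\frac{y^{x/h}e^{-y/h}}{h^{x/h+1}\,\Gamma(x/h+1)},\qquad y\ge0,$$
has mean $x+h$ and standard deviation $\omega=\omega(x,h)=\sqrt{h(x+h)}$. The estimators are
$$D_n(x,h)=\frac1n\sum_{t=1}^nK_{x,h}(X_t),\qquad R_n(x,h)=\frac{\sum_{t=1}^n\Phi(Y_t)K_{x,h}(X_t)}{nD_n(x,h)},$$
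with $0/0=0$. Define $\widetilde R_n$ as $R_n$, with $R(X_t)$ in place of $\Phi(Y_t)$. Thus $R_n-\widetilde R_n$ is the stochastic error.

Given sequences $0<\omega_n\le\omega_n'\to0$, set
$$\Theta_n=\{(x,h):x\in\Delta,\ \omega_n\le\omega(x,h)\le\omega_n'\},\qquad k_n=n\omega_n.$$
A single bandwidth $h_n\to0$ is covered by taking $\omega_n=\omega(a,h_n)$ and $\omega'_n=\omega(b,h_n)$. Then $k_n\asymp n\sqrt{h_n}$ if $a>0$, and $k_n=nh_n$ if $a=0$.

The target rate is a sequence $v_n\in(0,1]$, regularly varying of index $-\gamma$, where $0\le\gamma<1/2$. Plain consistency corresponds to $v_n=1$. For large $n$ and $m$, put
$$\ell_n=\begin{cases}1,&a>0,\\ \log\log\log n,&a=0,\end{cases}\qquad r_m=2^{-m}\min_{2^{m-1}<n\le2^m}(v_nk_n)^2.$$
Our bandwidth condition is the following.
\begin{enumerate}
\item[(B$_p$)] If $p>2$: \ $\liminf v_n^pk_n^{p/2+1}/n>0$.

If $p\le2$: \ $\liminf (v_nk_n)^p/(n\ell_n^{p-1})>0$.

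If $p=2$, in addition: \ $\sup_M\sum_{m=M}^{2M}e^{-A_0r_m}<\infty$ for some $A_0\ge1$.
\end{enumerate}
The hypotheses on the process are listed next.
\begin{enumerate}
\item[(A1)] For each $x\in\Delta$ there is $\delta>0$ such that, with positive probability, the law of $X_1$ given $\mathcal F_0$ dominates $\delta$ times Lebesgue measure on $[x-\delta,x+\delta]\cap[0,\infty)$.
\item[(A2)] The signed measures $A\mapsto E_{t-1}(\varepsilon_t\I_A(X_t))$ have densities $g_t$, and $\|n^{-1}\sum_{t\le n}g_t\|_\infty=o(v_n)$ a.s.
\item[(A3)] The measures $A\mapsto n^{-1}\sum_{t\le n}E_{t-1}\I_A(X_t)$ have densities $\bar f_n$, and $\Xi=\sup_n\|\bar f_n\|_\infty<\infty$ a.s.
\end{enumerate}
They are implied by the hypotheses of \cite{RN} (see Section 3.3), which we group under one name.
\begin{enumerate}
\item[(H)] The margins are absolutely continuous. The density $f$ of $X_t$ and its conditional density given $\mathcal F_{t-1}$ belong to $C_0[0,\infty)$, $\|\bar f_n-f\|_\infty\to0$ a.s., and $\inf_\Delta f>0$. The function $R$ is bounded and continuous, and $E(\varepsilon_t\mid\mathcal F_{t-1},X_t)=0$.
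\end{enumerate}
In \cite{RN} the densities are continuous on the whole line, which forces $f(0)=0$. We require continuity only on $[0,\infty)$, so that $a=0$ is possible.

\section{Main results}

\subsection{Strong uniform convergence of $R_n$}

\begin{theorem}\label{T1}
Assume (A1), (A2) and, if $a=0$, also (A3). Under (B$_p$),
\begin{equation}\label{main}
\sup_{(x,h)\in\Theta_n}|R_n(x,h)-\widetilde R_n(x,h)|=o(v_n)\quad a.s.
\end{equation}
If moreover $R$ is continuous at each point of $\Delta$, then
$$\sup_{(x,h)\in\Theta_n}|R_n(x,h)-R(x)|\to0\quad a.s.$$
\end{theorem}

The converse needs no regularity of the bandwidth sequence.

\begin{theorem}\label{T2}
Let $h_n\to0$ and $\omega_n=\omega(a,h_n)$. If (B$_p$) fails, there is a stationary ergodic process satisfying (H), with $\Phi=\log$, $E|\Phi(Y_1)|^p<\infty$ and $R=\widetilde R_n=0$, for which
\begin{equation}\label{fail}
P\Big(\limsup_n\ v_n^{-1}\sup_{x\in\Delta}|R_n(x,h_n)|=\infty\Big)>0.
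\end{equation}
\end{theorem}

The triple logarithm in (B$_p$) is caused by dependence.

\begin{theorem}\label{T3}
If $p<2$ and the pairs $(X_t,Y_t)$ are independent, Theorem \ref{T1} holds with $\ell_n=1$ also when $a=0$.
\end{theorem}

\subsection{Optimal rates of convergence}

Let $\beta>0$ and $d=\lceil\beta\rceil-1$. We call $R$ \emph{$\beta$-smooth} if $|R^{(d)}(y)-R^{(d)}(x)|\le C|y-x|^{\beta-d}$ on $[0,\infty)$. Let $R_n^{[d]}(x,h)$ be the constant term of the polynomial $\Pi$ of degree at most $d$ minimizing
$$\sum_{t\le n}\{\Phi(Y_t)-\Pi((X_t-x)/\omega)\}^2K_{x,h}(X_t).$$
Thus $R_n^{[0]}=R_n$, and $R_n^{[1]}$ is the smoother of Chen (\cite{Chen02}). Define
$$\gamma_*=\begin{cases}\dfrac{\beta(p-1)}{p(\beta+1)},&p\le2,\\[3mm] \dfrac{\beta p}{2\beta p+p+2},&p>2,\end{cases}\qquad L_n=\begin{cases}\ell_n,&p<2,\\ \log\log n,&p=2,\\ 1,&p>2.\end{cases}$$

\begin{theorem}\label{T4}
Let $v_n=(L_n/n)^{\gamma_*}$ and $\omega_n\asymp\omega'_n\asymp v_n^{1/\beta}$.
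\begin{enumerate}
\item[a)] If (A1)--(A3) hold and $R$ is $\beta$-smooth, then
$$\sup_{(x,h)\in\Theta_n}|R_n^{[d]}(x,h)-R(x)|=O(v_n)\quad a.s.$$
For $1<\beta\le2$ the same is true of $R_n$ itself, provided $a>0$ and the $(\beta-1)$-H\"older constants of the $\bar f_n$ are a.s.\ bounded in $n$.
\item[b)] For any estimators $\widehat R_n$ and any positive $\delta_n\to0$, there is an i.i.d.\ model with $\Phi=\log$, satisfying the hypotheses of a), in which
$$P\Big(\limsup_n\ \delta_n^{-1}n^{\gamma_*}\sup_\Delta|\widehat R_n-R|=\infty\Big)>0.$$
\end{enumerate}
\end{theorem}

Hence $n^{-\gamma_*}$ is exactly the optimal rate if $p>2$, or if $p<2$ and $a>0$. In the other cases, a) and b) differ by the iterated logarithm $L_n^{\gamma_*}$.

\subsection{Comments on the assumptions}

Under (H), condition (A3) is immediate and (A2) holds with $g_t=0$. Since $\bar f_n(x)\to f(x)>0$, the conditional density is positive at $x\in\Delta$ with positive probability, and its continuity gives (A1).

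Condition (A1) does not require a conditional density. For example, $X_t$ may repeat $X_{t-1}$ with probability $1/2$ and otherwise be drawn afresh. For $v_n=1$, the ergodic theorem in $C_0[0,\infty)$ gives (A2) whenever $g_1$ lies in that space and has integrable norm, because $Eg_1=0$. This covers any centred stationary ergodic noise in $L^p$ that is independent of an i.i.d.\ design with density in $C_0[0,\infty)$. So the errors need not be martingale differences.

Condition (B$_2$) holds if $\liminf(v_nk_n)^2/(n\log\log n)>0$, and is equivalent to this when $(v_nk_n)^2/n$ is nondecreasing. For $h_n=n^{-\alpha}$, $\alpha>0$, and $v_n=1$, the admissible exponents are as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
&\cite{RN}, $a>0$&exact range, $a>0$&exact range, $a=0$\\ \hline
$p<2$&$\alpha<1-1/p$&$\alpha\le2-2/p$&$\alpha<1-1/p$\\
$p=2$&$\alpha<1/2$&$\alpha<1$&$\alpha<1/2$\\
$p>2$&$\alpha<1-1/p$&$\alpha\le2p/(p+2)$&$\alpha\le p/(p+2)$
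\end{tabular}
\end{center}

As in \cite{EM}, uniformity in $h$ allows bandwidths that depend on the data and on $x$. In Theorem \ref{T4} one may take $h=v_n^{2/\beta}$ if $a>0$, and in general the positive root of $h(x+h)=v_n^{2/\beta}$.

Necessity and optimality refer to the whole class of models with a finite $p$-th moment. Smaller classes, such as those with bounded conditional moments in \cite{MS,EM,WC}, can admit faster rates. We do not consider the central limit theorems of \cite{RN}.

\section{Appendix}

The letters $c,C$ denote positive constants that may change from line to line, and indices are taken large when necessary. For an integer $i\ge0$, put
$$K^{(i)}_{x,h}(y)=\Big(\frac{y-x}{\omega}\Big)^iK_{x,h}(y),\quad D_n^{(i)}=\frac1n\sum_{t\le n}K^{(i)}_{x,h}(X_t),\quad \oD^{(i)}_n=\frac1n\sum_{t\le n}E_{t-1}K^{(i)}_{x,h}(X_t).$$
For $\xi_t=\xi(X_t,Y_t)$, put
$$S_n^{(i)}(\xi)=\sum_{t\le n}\big\{\xi_tK^{(i)}_{x,h}(X_t)-E_{t-1}\big(\xi_tK^{(i)}_{x,h}(X_t)\big)\big\}.$$
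The superscript is omitted when $i=0$.

Two facts will be used repeatedly. First, suppose $E|\xi_1|^p<\infty$, $\delta>0$ and $\liminf T_{m+1}/T_m>1$. Summing geometric series under the expectation gives
\begin{equation}\label{geo}
\begin{aligned}
&\textstyle\sum_mT_m^{p-q}E|\xi_1|^q\I_{\{|\xi_1|>\delta T_m\}}<\infty&&(q<p),\\
&\textstyle\sum_mT_m^{p-q}E|\xi_1|^q\I_{\{|\xi_1|\le\delta T_m\}}<\infty&&(q>p).
\end{aligned}
\end{equation}
Second, let $\mu_t$ be martingale differences in a separable Hilbert space. By Pinelis (\cite{Pin}, Theorem 4.1), there is an absolute constant $C$ such that, for all $q\ge2$,
\begin{equation}\label{pin}
E\max_{n\le N}\Big\|\sum_{t\le n}\mu_t\Big\|^q\le C^q\Big\{q^{q/2}E\Big(\sum_{t\le N}E_{t-1}\|\mu_t\|^2\Big)^{q/2}+q^q\sum_{t\le N}E\|\mu_t\|^q\Big\}.
\end{equation}

\subsection{Proofs of main results}

\subsubsection{Proof of Theorem \ref{T1}}

Cover $\Delta$ by finitely many intervals $(x-\delta/2,x+\delta/2)$ given by (A1). By the ergodic theorem, each of the corresponding dominations occurs with positive frequency. Lemma \ref{L1} gives $K_{x,h}\ge c/\omega$ on $[x,x+\omega]$. Hence, a.s.\ for large $n$, for all $(x,h)\in\Theta_n$ and all polynomials $\Pi$,
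\begin{equation}\label{low}
\frac1n\sum_{t\le n}E_{t-1}\Big(\Pi^2\Big(\frac{X_t-x}{\omega}\Big)K_{x,h}(X_t)\Big)\ge c\int_0^1\Pi^2.
\end{equation}
In particular $\oD_n\ge c$. Lemma \ref{L3} with $\xi=1$ now yields
\begin{equation}\label{den}
D_n\ge c(1+\oD_n)\quad\text{on }\Theta_n.
\end{equation}
We have
$$R_n-\widetilde R_n=D_n^{-1}\Big\{\frac{S_n(\varepsilon)}n+\int K_{x,h}(y)\,\frac1n\sum_{t\le n}g_t(y)\,dy\Big\},$$
so (\ref{main}) follows from (\ref{den}), (A2) and Lemma \ref{L3} with $\xi=\varepsilon$.

For any $\delta>0$, the difference $|\widetilde R_n-R(x)|$ is at most
$$\sup_{|y-x|\le\delta}|R(y)-R(x)|+D_n^{-1}\sup_{|y-x|>\delta}K_{x,h}(y)\Big(|R(x)|+\frac1n\sum_{t\le n}|R(X_t)|\Big).$$
The second term tends to zero uniformly on $\Theta_n$, by Lemma \ref{L1}, (\ref{den}) and the ergodic theorem. By continuity and compactness, the first tends to zero with $\delta$, uniformly on $\Delta$. \qed

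\subsubsection{Proof of Theorem \ref{T2}}

Let the $X_t$ be i.i.d.\ with density $f(y)=ye^{-y}$ if $a>0$, and $f(y)=e^{-y}$ if $a=0$. Then $f\le1$ and $\inf_\Delta f>0$. Let $(\eta_t)$ be i.i.d.\ symmetric signs, independent of $(X_t)$. We construct responses $\xi_t$ and set $Y_t=e^{\xi_t}$.

The $\xi_t$ may be discrete. Indeed, let $(V_t)$ be an independent i.i.d.\ sequence, uniform on $[-1,1]$. The models with responses $\xi_t+V_t$ and $\xi_t-V_t$ have the same law and absolutely continuous margins. Since $R_n$ is linear in the responses, they inherit (\ref{fail}).

By Fatou's lemma, (\ref{fail}) holds if, for some $n_j\to\infty$,
\begin{equation}\label{sub}
P\Big(\sup_{x\in\Delta}|R_{n_j}(x,h_{n_j})|\ge cjv_{n_j}\Big)\ge c.
\end{equation}
In Cases 1--3 we take $\xi_t=\eta_t\sum_jB_j\I_{I_j}(X_t)$ with disjoint intervals $I_j\subset\Delta$. The moment condition then follows from $\sum_jB_j^p|I_j|<\infty$. When $n$ is understood, we write $h,k,v$ for $h_n,k_n,v_n$.

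\noindent\emph{Case 1: $\liminf(v_nk_n)^p/n=0$.} For $n=n_j$, take $I_j=(a+1/n,a+2/n]$ and $B_j=jv(1+k)$. Choose $n_{j+1}\ge2n_j$ so that $B_j^p/n_j\le2^{-j}$.

With probability at least $c$, exactly one of $X_1,\dots,X_n$ falls in $I_j$; call it $x$. Given its index and value, the others have density at most $2$. So their kernel values $K_{x,h}(X_s)$ sum to at most $4n$ with probability at least $1/2$. Since $h\le\omega_n$, we have $\omega(x,h)\le(1+k)/n$. By Lemma \ref{L1}, the observation at $x$ then has weight at least $c/(1+k)$ in $R_n(x,h)$. Its sign is independent of the other terms, and (\ref{sub}) follows.

From now on we may assume
\begin{equation}\label{poly}
k_n\ge v_nk_n\ge cn^{1/p}.
\end{equation}
Lemma \ref{L3}, with $\xi=1$, rate $1$ and exponent $2p$, then shows that $\sup_\Delta D_n(\cdot,h_n)\le2$ eventually, a.s.

\noindent\emph{Case 2: $p>2$.} For $n=n_j$, take $I_j=(a+\omega_n/2,a+\omega_n]$ and $B_j=jv\sqrt k$. Since (B$_p$) fails, we can make these intervals disjoint, with
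$$B_j^p|I_j|\le j^pv^pk^{p/2+1}/n\le2^{-j}.$$
With probability at least $1/2$, the interval $I_j$ contains at least $ck$ observations. On it, $K_{a,h}\ge cn/k$. Lemma \ref{L4} with $u=1$ gives $|\sum_{t\le n}\xi_tK_{a,h}(X_t)|\ge cjvn$ with probability at least $c$. This proves (\ref{sub}).

\noindent\emph{Case 3: $p=2$ and the series condition fails.} For each $j$, the sums $\sum_{m=M}^{2M}\exp(-4^jr_m)$ are unbounded in $M$. Split each range in two, separate the parities, and discard the terms with $4^jr_m>m$, whose total is less than $1$. We obtain large integers $M_j$ with $M_{j+1}\ge2M_j+2$, and sets $\Lambda_j\subset[M_j,3M_j/2]$, each of a single parity, such that
$$\sum_{m\in\Lambda_j}\exp(-4^jr_m)\ge1,\qquad 4^jr_m\le m\quad(m\in\Lambda_j).$$
Put $l_j=2^{-4M_j/5}$, $I_j=(a+l_j,a+2l_j]$ and $B_j^2=2^{-j}/l_j$.

For $m\in\Lambda_j$, let $n$ attain the minimum defining $r_m$. By (\ref{poly}), $\omega_n\ge c2^{-3M_j/4}\ge2l_j$, so $K_{a,h}\ge cn/k$ on $I_j$. With probability at least $1/2$, at least $\nu=c2^ml_j\ge c2^{m/5}$ indices $t\in(2^{m-2},2^{m-1}]$ have $X_t\in I_j$. Apply Lemma \ref{L4} with $u=\lceil3^jr_m\rceil\le m+1\le\nu$. Given the data up to time $2^{m-2}$, we get
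$$\Big|\sum_{t\le n}\xi_tK_{a,h}(X_t)\Big|\ge c\,\frac nk\,B_j\sqrt{u\nu}\ge c\,(3/2)^{j/2}vn$$
with probability at least $e^{-3u}/2\ge c\exp(-4^jr_m)$.

This event is determined at time $2^m$, and distinct elements of $\bigcup_j\Lambda_j$ differ by at least $2$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many of these events occur a.s. This gives (\ref{fail}).

\noindent\emph{Case 4: $a=0$, $p\le2$ and $\liminf(v_nk_n)^p/(n\ell_n^{p-1})=0$.} This is the only remaining case. We take $\xi_t=\sum_j\xi_t^{(j)}$, where $\xi^{(j)}$ is built from an integer $n=n_j$ chosen below. Put
$$d=\lfloor\ell_n\rfloor,\qquad \pi_j=40d/n,\qquad B_j=jvk/d.$$
For $1\le i<2^d$, choose an interval
$$J_i\subset[h\exp(-2\cdot100^i),\ h\exp(-100^i)]\quad\text{with}\quad P(X_1\in J_i)=\pi_j.$$
This is possible for large $n$, because $100^{2^d}=o(\log n)$ and $h\ge cn^{1/p-1}$.

Let $(U_t)$ be a further independent i.i.d.\ sequence, uniform on $[0,1]$. Consider a system that is either idle or in a state $(i,r)$, $1\le r\le d$. At time $t$ it acts as follows.
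\begin{itemize}
\item If $U_t\le1/n$, it restarts in state $(2^{d-1},1)$, and $\xi^{(j)}_t=0$.
\item Otherwise, if the state is $(i,r)$ and $X_t\in J_i$, a \emph{hit} occurs and $\xi_t^{(j)}=B_j\eta_t$. The state becomes $(i+2^{d-1-r}\eta_t,r+1)$ if $r<d$, and idle if $r=d$.
\item In all other cases the state is unchanged and $\xi_t^{(j)}=0$.
\end{itemize}
Restarts occur a.s.\ arbitrarily far in the past. Hence $\xi_t^{(j)}$ is a fixed function of $(X_s,\eta_s,U_s)_{s\le t}$, and the whole process is stationary and ergodic. Moreover $X_t$ is independent of the past, and $\xi_t$ is $\eta_t$ times a function of $X_t$, $U_t$ and the past. So $E(\xi_t\mid\mathcal F_{t-1},X_t)=0$.

Choose $n_j$ inductively so that:
\begin{enumerate}
\item[(i)] $B_j^p\pi_j=40j^p(vk)^p/(nd^{p-1})\le2^{-jp}$;
\item[(ii)] $n_{j-1}\pi_j\le2^{-j}$;
\item[(iii)] at time $n_j$, the estimator built from $\sum_{i<j}\xi^{(i)}$ is bounded by $v$ on $\Delta$ with probability at least $1-2^{-j}$.
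\end{enumerate}
Requirement (iii) can be met by Theorem \ref{T1}. Indeed, these responses are bounded, and (\ref{poly}) gives $v_n^2k_n\ge n^{1/2-\gamma-o(1)}$, so (B$_{p'}$) holds for large $p'$. By (i), $\xi_1\in L^p$. By (ii), all components of index greater than $j$ vanish on $[1,n_j]$ with probability at least $1-2^{-j}$.

With probability at least $c$, there is no restart in $(-n,0]$ and exactly one in $[1,n]$, at a time not exceeding $n/2$. Condition on such a sequence $(U_t)$. In an uninterrupted run the signs at the hits are i.i.d., and $d$ hits take mean time $d/\pi_j=n/40$. By Markov's inequality, with probability at least $1/2-1/40-1/20$, the system is idle at time $0$, the new run is complete by time $n$, and at least $d/2$ of its signs are positive.

Let $i_1,\dots,i_d$ be the indices of the intervals hit in that run, and $\eta_{(1)},\dots,\eta_{(d)}$ the signs. Put $\theta=i_d+\eta_{(d)}/2$. Then
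$$\theta-i_r=\sum_{l=r}^d2^{d-1-l}\eta_{(l)},\qquad\text{so}\qquad \eta_{(r)}(\theta-i_r)\ge1/2.$$
Take $s=100^{-\theta}\in(0,1)$ and $x=sh\in\Delta$. On $J_{i_r}$, the function
$$h\Gamma(1+s)K_{x,h}(y)=(y/h)^se^{-y/h}$$
is at least $0.8$ if $\eta_{(r)}=1$, and at most $e^{-10}$ if $\eta_{(r)}=-1$. Since $\Gamma(1+s)\le1$ and $k=nh$,
$$\sum_{t\le n}\xi_t^{(j)}K_{x,h}(X_t)\ge\frac{B_jd}{3h}=\frac{jvn}3.$$
With (ii), (iii) and $D_n\le2$, this gives $R_n(x,h)\ge(j/6-1)v$ with probability at least $c$. So (\ref{sub}) holds. \qed

\subsubsection{Proof of Theorem \ref{T3}}

Now (\ref{poly}) holds by assumption. Lemma \ref{L3}, with $\xi=1$, rate $1$ and exponent $2p$, still gives (\ref{den}). The kernel is unimodal and bounded by $C/\omega$. Integrating over its level sets, we obtain
$$\sup_{\Theta_n}|R_n-\widetilde R_n|\le\frac C{k_n}\sup_I\Big|\sum_{t\le n}\varepsilon_t\I_I(X_t)\Big|,$$
where $I$ ranges over intervals. It suffices to show that the last supremum is $o(n^{1/p})$ a.s.

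Let $N=2^m$, $T=N^{1/p}$, $\varepsilon'_t=\varepsilon_t\I_{\{|\varepsilon_t|\le T\}}$ and $\zeta_t=\varepsilon_t'-E(\varepsilon'_t\mid X_t)$. The mean of $T^{-1}\sum_{t\le N}|\varepsilon_t-\zeta_t|$ is at most $2T^{p-1}E|\varepsilon_1|\I_{\{|\varepsilon_1|>T\}}$, which is summable by (\ref{geo}).

Given the design, the $\zeta_t$ are independent and centred, so $Z_n=\sup_I|\sum_{t\le n}\zeta_t\I_I(X_t)|$ is a submartingale. Doob's inequality, applied along the ordered design points, gives $EZ_N^2\le16NE(\varepsilon_1')^2$. A second application gives
$$E\max_{n\le N}Z_n^2/T^2\le64T^{p-2}E(\varepsilon'_1)^2,$$
which is also summable by (\ref{geo}). \qed

\subsubsection{Proof of Theorem \ref{T4}}

a) We have $\gamma_*<1/2$. Also $(v_nk_n)^p\asymp nL_n^{p-1}$ if $p\le2$, and $v_n^pk_n^{p/2+1}\asymp n$ if $p>2$. Thus (B$_p$) holds. The following estimates hold a.s., uniformly on $\Theta_n$.

By (A3) and Lemma \ref{L1}, each $\oD_n^{(i)}$ is bounded. Lemma \ref{L3} and (A2) give
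$$D_n^{(i)}-\oD_n^{(i)}=o(v_n),\qquad \frac1n\sum_{t\le n}\varepsilon_tK^{(i)}_{x,h}(X_t)=o(v_n).$$
By (\ref{low}), the matrix $(D_n^{(i+j)})_{0\le i,j\le d}$ has a bounded inverse. Subtract the Taylor polynomial of $R$ at $x$ in the normal equations. Their right-hand sides become
$$\frac1n\sum_{t\le n}\{\varepsilon_t+O(|X_t-x|^\beta)\}K_{x,h}^{(i)}(X_t)=o(v_n)+O(\omega^\beta)\big(D_n+D_n^{(2d+2)}\big)=O(v_n),$$
for $0\le i\le d$. This proves the first assertion.

For the second, Taylor's formula gives $\widetilde R_n-R(x)=\omega R'(x)D_n^{(1)}/D_n+O(\omega^\beta)$. Moreover $\oD_n^{(1)}=\bar f_n(x)h/\omega+O(\omega^{\beta-1})$ and $h\le\omega^2/a$. Hence $\widetilde R_n-R(x)=O(v_n)$, and (\ref{main}) concludes.

b) We combine Le Cam's two-point method with a randomization over infinitely many scales, as is usual for individual lower bounds (cf.\ Antos et al.\ (\cite{AGK})). Take the design used for Theorem \ref{T2}, and put $w_j=2^{-j}n_j^{-\gamma_*/\beta}$. Choose $n_j$ increasing, so that $n_jw_j\ge1$, $\delta_{n_j}\le2^{-j\beta}/j$ and $I_j=(a+w_j,a+2w_j)\subset\Delta$. These intervals are disjoint.

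Let $\psi$ be infinitely differentiable, with support in $(1,2)$ and $0\le\psi\le\psi(3/2)=1$. For $\tau\in\{0,1\}^{\mathbb N}$, the function
$$R_\tau(x)=\sum_j\tau_jw_j^\beta\,\psi((x-a)/w_j)$$
is $\beta$-smooth. Put $\pi_j=1/(n_jw_j)$ if $p\le2$, and $\pi_j=1$ if $p>2$. Let $B_j=w_j^\beta(n_jw_j/\pi_j)^{1/2}$, so that $w_j^\beta/B_j\le\pi_j$.

Given $X_t=x\in I_j$, let the response be $\pm B_j$ with probabilities $(\pi_j\pm R_\tau(x)/B_j)/2$, and $0$ otherwise. Outside $\bigcup_jI_j$, let it be $0$. The regression function is $R_\tau$. The $p$-th moment is finite because, by the choice of $\gamma_*$,
$$w_j\pi_jB_j^p=\left\{\begin{array}{ll}n_j^{p-1}w_j^{p(\beta+1)},&p\le2\\[1mm] n_j^{p/2}w_j^{\beta p+p/2+1},&p>2\end{array}\right\}\le2^{-j}.$$

Changing only $\tau_j$ from $0$ to $1$ gives a $\chi^2$ divergence of at most $w_j^{2\beta+1}/(B_j^2\pi_j)=1/n_j$ per observation. The Kullback divergence for $n_j$ observations is therefore at most $1$. So the two error probabilities of any test sum to at least $1/(2e)$ (\cite{Tsy}, Lemmas 2.6 and 2.7).

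Draw the $\tau_j$ as independent fair bits. For each $j$, the error of $\widehat R_{n_j}$ at $a+3w_j/2$ is then at least $w_j^\beta/2\ge j\delta_{n_j}n_j^{-\gamma_*}/2$ with probability at least $1/(4e)$. By Fatou's lemma and Fubini's theorem, there is a fixed $\tau$ for which this happens infinitely often with positive probability. \qed

\subsection{Auxiliary results}

\begin{lemma}\label{L1}
We have $K_{x,h}(y)\le C\omega^{-1}e^{-c|y-x|/\omega}$ for $y\ge0$, and $K_{x,h}(y)\ge c/\omega$ for $x\le y\le x+\omega$.
\end{lemma}
\begin{proof}
With $s=x/h$, Stirling's formula gives $K_{x,h}(x)=s^se^{-s}/(h\Gamma(1+s))\asymp1/\omega$. If $s\le1$, then $\omega\asymp h$ and both bounds follow directly from the formula for the kernel.

For $s\ge1/4$, put $\tau=\sqrt{xh}\asymp\omega$ and $G(z)=z-1-\log z$. Then
$$K_{x,h}(y)=K_{x,h}(x)e^{-Q},\qquad Q=(x/\tau)^2G(y/x).$$
Since $|z-1|\le C(\sqrt{G(z)}+G(z))$ and $x/\tau\ge1/2$,
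\begin{equation}\label{Q}
|y-x|/\tau\le C(1+Q).
\end{equation}
This gives the upper bound. The lower bound follows from $G(z)\le(z-1)^2/2$ for $z\ge1$.
\end{proof}

Fix an integer $i\ge0$, and let $\mathbb H$ be the Sobolev space $H^2([0,1]^2)$, which embeds continuously in $C([0,1]^2)$. A \emph{cell of scale} $\sigma\in2^{\mathbb Z}$ is a set $J$ of pairs $(x,h)$ on which $\omega\asymp\sigma$, together with a measurable map $\varphi_J:(0,\infty)\to\mathbb H$. We require that, for each $(x,h)\in J$, some linear form of norm at most $C/\sigma$ sends $\varphi_J(y)$ to $K_{x,h}^{(i)}(y)$ for all $y>0$.

\begin{lemma}\label{L2}
\begin{enumerate}
\item[a)] The region $x\ge h$ is covered by cells for which there are functions $w_J\ge0$ with
$$\|\varphi_J\|^2\le Cw_J,\qquad w_J\le C\sigma K_{x,h}\ \text{ for }(x,h)\in J,\qquad \sum_{J\text{ of scale }\sigma}w_J\le C.$$
\item[b)] The region $x\le h$ is covered by one cell per scale, with $\|\varphi_J(y)\|\le C\rho(y/\sigma)$, where $\rho(z)=(1+\log^+(1/z))^2e^{-z/4}$.
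\item[c)] For fixed $\lambda>0$ and any $m\ge2$, the region $x\le h$ is also covered by at most $C\log m$ cells per scale, with $\|\varphi_J(y)\|\le C$ for $y\ge\sigma2^{-\lambda m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) In the coordinates $(x,\tau)$, the region is covered by the squares $[j\sigma,(j+1)\sigma]\times[\sigma,2\sigma]$, $j\ge1$, on which $x/\tau\ge1/2$. Write $Q=F(x)/\tau^2$, where $F(x)=x^2G(z)$ and $z=y/x$. Then
$$F'=2xG(z)-(y-x),\qquad F''=1+2G(z)-2(z-1).$$
By (\ref{Q}), the first and second derivatives of $Q$ with respect to $(x/\sigma,\tau/\sigma)$ are bounded by $C(1+Q)$. In particular, $\log(1+Q)$ is Lipschitz, uniformly in $y$. So we may divide each square into a fixed number of equal squares $J$ on which $\max(1+Q)\le\frac32\min(1+Q)$ for every $y$.

Let $\varphi_J(y)$ be the function $((y-x)/\sigma)^ie^{-Q}$ on $J$, rescaled to the unit square, and let $w_J=\exp(-\max_JQ)$. The linear forms are multiples of point evaluations. The function and its derivatives up to order two are bounded by $C(1+Q)^{i+2}e^{-Q}\le Ce^{-3Q/4}$. Hence
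$$\|\varphi_J\|^2\le C\exp\big(-\tfrac32\min_JQ\big)\le Cw_J.$$
The second property is clear from $K_{x,h}(x)\asymp1/\sigma$. The third follows from (\ref{Q}) by summing a geometric series. We may include $y=0$ by setting $\varphi_J(0)=0$ and $w_J(0)=0$.

b) and c) Put $s=x/h$, $t=h/\sigma$ and $z=y/\sigma$. Consider a rectangle $s\in[s_0,s_0+l]\subset[0,1]$, $t\in[1,2]$. Let $\varphi_J(y)$ be the function $(z-st)^i(z/t)^se^{-z/t}$ on it, rescaled to the unit square. Its norm is at most $C(1+l|\log z|)^2z^{s_0}$ for $z\le1$, and at most $Ce^{-z/4}$ for $z\ge1$.

For b), take $s\in[0,1]$. For c), put $j_0=\lceil\log_2m\rceil$ and use the intervals $[2^{-j},2^{1-j}]$, $1\le j\le j_0$, together with $[0,2^{-j_0}]$. On the former $l=s_0$, and on the last $l|\log z|\le\lambda$ for $2^{-\lambda m}\le z\le1$. In both cases the norm is bounded.
\end{proof}

\begin{lemma}\label{L3}
Let $\xi_t=\xi(X_t,Y_t)$ with $E|\xi_1|^p<\infty$. Assume (B$_p$), and also (A3) if $a=0$. Then, for each $i\ge0$,
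$$\sup_{\Theta_n}\frac{|S_n^{(i)}(\xi)|}{n(1+\oD_n)}=o(v_n)\quad a.s.$$
\end{lemma}
\begin{proof}
Consider the block $N/2<n\le N=2^m$, and put $v=v_N$. On this block $v_n\asymp v$. Let $k$ be a lower bound for $k_n$ on the block, and put $\kappa=vk$. The choices of $k$ made in Step 4 all satisfy $k\ge\kappa\ge cN^{1/p}$. For $\zeta_t=\zeta(X_t,Y_t)$, possibly depending on $m$, put
$$Z_m(\zeta)=\max_{N/2<n\le N}\ \sup_{\Theta_n}\frac{|S_n^{(i)}(\zeta)|}{vn(1+\oD_n)}.$$
This is subadditive in $\zeta$, and we must show that $Z_m(\xi)\to0$ a.s. Only cells with $ck/N\le\sigma\le1$ are needed. If $a>0$, only those of Lemma \ref{L2} a) are needed, and $\Xi$ is to be read as $0$ below.

\noindent\emph{Step 1: a first moment bound.} Lemma \ref{L1} gives $|K^{(i)}_{x,h}|\le C/\omega$, so
\begin{equation}\label{one}
Z_m(\zeta)\le\frac C\kappa\sum_{t\le N}(|\zeta_t|+E_{t-1}|\zeta_t|).
\end{equation}
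Suppose $a=0$. By (A3) and the ergodic theorem, $P(X_1\le y)\le Cy$. Take $\lambda=2p/(p-1)$. Then (\ref{one}) and H\"older's inequality give $EZ_m(\xi\I_{\{X<N^{-\lambda}\}})\le C/N$, so this part is negligible. When $a=0$, every piece $\zeta$ below is therefore understood to carry the factor $\I_{\{X\ge N^{-\lambda}\}}$. For a cell $J$, put
$$\mu_t=\zeta_t\varphi_J(X_t)-E_{t-1}(\zeta_t\varphi_J(X_t)).$$
Then $|S_n^{(i)}(\zeta)|\le C\sigma^{-1}\|\sum_{t\le n}\mu_t\|$ on $J$.

\noindent\emph{Step 2: a self-normalized bound.} We claim that, for fixed $q>2$,
\begin{equation}\label{two}
E\Big(\frac{Z_m(\zeta)}{1+\Xi}\Big)^q\le\frac{CN\,E|\zeta_1|^q}{v^qk^{q/2+1}}.
\end{equation}
Use the cells of Lemma \ref{L2} a) and b). In case a), put $\chi_J=w_J$. In case b), put $\chi_J=1$ and $w_J(y)=\rho(y/\sigma)^{2q/(q-2)}$. The $\chi_J$ of one scale sum to at most $C$. On the support of $\zeta$,
$$\|\varphi_J\|^2\le C\chi_J^{2/q}w_J^{1-2/q},\qquad\|\varphi_J\|^q\le Cm^{2q}\chi_J.$$
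The sequence $W_t=N\sigma+\sum_{s=1}^tE_{s-1}w_J(X_s)$ is predictable and nondecreasing, and $\sum_t(W_t-W_{t-1})/W_t^2\le1/(N\sigma)$. H\"older's inequality therefore gives
$$\Big(\sum_{t\le N}\frac{E_{t-1}\|\mu_t\|^2}{W_t^2}\Big)^{q/2}\le\frac C{(N\sigma)^{q/2-1}}\sum_{t\le N}\frac{E_{t-1}(|\zeta_t|^q\chi_J(X_t))}{(N\sigma)^2}.$$
Also $E\|\mu_t/W_t\|^q\le Cm^{2q}(N\sigma)^{-q}E(|\zeta_1|^q\chi_J(X_1))$, and $m^{2q}\le C(N\sigma)^{q/2-1}$. By (\ref{pin}), the variable $M_J=\max_{n\le N}\|\sum_{t\le n}\mu_t/W_t\|$ satisfies
$$EM_J^q\le CN(N\sigma)^{-q/2-1}E(|\zeta_1|^q\chi_J(X_1)).$$
Summation by parts gives $\|\sum_{t\le n}\mu_t\|\le2W_nM_J$. For $n$ in the block, $W_n\le C\sigma n(1+\oD_n)$ throughout $J$ in case a). In case b), $W_n\le C\sigma n(1+\Xi)$, because every positive power of $\rho$ is integrable. Thus
$$Z_m(\zeta)\le C(1+\Xi)v^{-1}\sup_JM_J.$$
Summing $EM_J^q$ over the cells of each scale, and then over the dyadic scales, proves (\ref{two}).

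\noindent\emph{Step 3: an exponential bound.} Put $V_n=\sum_{t\le n}E_{t-1}\zeta_t^2$. We claim that for any $\alpha,A>0$ there is $\delta\in(0,1)$ with the following property. If $u\ge1$ and $|\zeta|\le\delta\kappa/u$, then
\begin{equation}\label{three}
P\big(Z_m(\zeta)>\alpha,\ V_N\le\delta\kappa^2/u\big)\le Ce^{\ell_N-Au}\,\frac{N\,E\zeta_1^2}{\kappa^2}.
\end{equation}
Use the cells of Lemma \ref{L2} a) and c). On the support of $\zeta$ we have $\|\varphi_J\|\le C$, and the $\|\varphi_J\|^2$ of one scale sum to at most $Ce^{\ell_N}$.

Multiply $\mu_t$ by the predictable indicator of $\{V_t\le\delta\kappa^2/u\}$. This changes nothing on the event considered. The resulting martingale has increments bounded by $C\delta\kappa/u$ and total conditional variance at most $C\delta\kappa^2/u$. Let $M_J'$ be the maximum of its norm up to time $N$. By (\ref{pin}) with $q=u+2\le3u$,
\begin{align*}
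E(M_J')^{q}&\le C^q\big\{q^{q/2}(C\delta\kappa^2/u)^{u/2}+q^q(C\delta\kappa/u)^u\big\}\sum_{t\le N}E\|\mu_t\|^2\\
&\le(C\sqrt\delta\,\kappa)^u\,N\,E\|\zeta_1\varphi_J(X_1)\|^2.
\end{align*}
The event in (\ref{three}) implies $M_J'>c\alpha vN\sigma$ for some $J$, and $vN\sigma\ge c\kappa$. By Markov's inequality, the probability for one cell is at most
$$(C\sqrt\delta/\alpha)^u\,\frac{N\,E\|\zeta_1\varphi_J(X_1)\|^2}{(\alpha vN\sigma)^2}.$$
Choose $\delta$ with $C\sqrt\delta/\alpha\le e^{-A}$, and sum over cells and scales. This proves (\ref{three}).

\noindent\emph{Step 4: truncation.} In each case below, (B$_p$) ensures that the chosen $k$ is a lower bound for $k_n$ on the block, if $c$ is small.

\emph{The case $p>2$.} Define $k$ by $v^pk^{p/2+1}=cN$, and put $T_m=v\sqrt k$. Then $T_m^p=cN/k$ is regularly varying in $N$, of index $p(1-2\gamma)/(p+2)>0$. The right-hand side of (\ref{two}) equals $CT_m^{p-q}E|\zeta_1|^q$. Use $q=p+1$ for $\xi\I_{\{|\xi|\le T_m\}}$, and $q=(p+2)/2$ for $\xi\I_{\{|\xi|>T_m\}}$. Both bounds are summable by (\ref{geo}), so $Z_m(\xi)\to0$ a.s.

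\emph{The case $p<2$.} Take $u=\ell_N$, $\kappa=cN^{1/p}u^{1-1/p}$ and $T_m=\kappa/u$. Then $T_{m+1}/T_m\to2^{1/p}$, and
$$N/\kappa=CT_m^{p-1},\qquad Nu/\kappa^2=CT_m^{p-2}.$$
Fix $\alpha>0$, and take $\delta$ from Step 3 with $A=1$. By (\ref{one}) and (\ref{geo}), $Z_m(\xi\I_{\{|\xi|>\delta T_m\}})\to0$ a.s. For $\zeta=\xi\I_{\{|\xi|\le\delta T_m\}}$, inequality (\ref{three}) and Markov's inequality for $V_N$ give
$$P(Z_m(\zeta)>\alpha)\le CT_m^{p-2}E\zeta_1^2.$$
This is summable by (\ref{geo}). Hence $\limsup Z_m(\xi)\le\alpha$ a.s.

\emph{The case $p=2$.} Choose $c_0\in(0,1]$ with $r_m\ge c_0\ell_N$ for large $m$. Put
$$u=\min(r_m/c_0,m)\ge\ell_N,\qquad \kappa=c\sqrt{Nu},\qquad T_m=\kappa/u,\qquad\theta=(1-2\gamma)/8,$$
with $c\le1$. Then $\kappa T_m=\kappa^2/u=c^2N$. Fix $\alpha>0$, and take $\delta$ from Step 3 with $A=A_0+1$. For large $m$ we have $N^\theta<\delta T_m\le\sqrt N$. Split $\xi$ into three pieces, at the levels $|\xi|=N^\theta$ and $|\xi|=\delta T_m$.

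For the lowest piece, note that $v^2k\ge cv\sqrt N=N^{4\theta-o(1)}$. So (\ref{two}) with $q=2/\theta$ gives the summable bound $N^{-1+o(1)}$.

For the other two pieces, the ergodic theorem, applied at each fixed truncation level, shows that
\begin{equation}\label{erg}
\frac1N\sum_{t\le N}\Big\{\xi_t^2\I_{\{|\xi_t|>N^\theta\}}+E_{t-1}\big(\xi_t^2\I_{\{|\xi_t|>N^\theta\}}\big)\Big\}\to0\quad a.s.
\end{equation}
The highest piece satisfies $|\zeta|\le\zeta^2/(\delta T_m)$. It is therefore negligible, by (\ref{one}) and (\ref{erg}).

For the middle piece, (\ref{erg}) gives $V_N\le\delta\kappa^2/u$ eventually, a.s. The sum over $m$ of the bounds (\ref{three}) is at most
$$C\,E\Big(\xi_1^2\sum_m(e^{-A_0r_m}+e^{-m})\I_{\{2^{\theta m}<|\xi_1|\le2^{m/2}\}}\Big).$$
The indices in the inner sum lie between $2\log_2|\xi_1|$ and $\theta^{-1}\log_2|\xi_1|$. They are covered by a bounded number of ranges $[M,2M]$, so the inner sum is bounded by (B$_2$). The Borel--Cantelli lemma gives $\limsup Z_m(\xi)\le\alpha$ a.s.

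Since $\alpha$ is arbitrary in the last two cases, the proof is complete.
\end{proof}

\begin{lemma}\label{L4}
Let $\eta_t$ be independent symmetric signs. Suppose that at least $\nu$ of the finitely many reals $b_t$ have modulus at least $B$. Then, for every real $z$ and every integer $u\in[1,\nu]$,
$$P\Big(\Big|z+\sum_tb_t\eta_t\Big|\ge B\sqrt{u\nu/8}\Big)\ge e^{-3u}.$$
\end{lemma}
\begin{proof}
This is a standard blocking argument. By symmetry we may assume $z\ge0$. Divide the indices into $u$ groups, each containing at least $\nu/(2u)$ of the large coefficients. The sum $S$ over a group satisfies $ES^4\le3(ES^2)^2$. The Paley--Zygmund inequality and symmetry give
$$P\Big(S\ge\tfrac12B\sqrt{\nu/(2u)}\Big)\ge3/32>e^{-3}.$$
The groups are independent, and the result follows.
\end{proof}

\end{document}
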